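# On the Exact Long-Term Memory Capacity of Deep Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth helps recurrent networks connect distant parts of a sequence. Levine, Sharir, Ziv and Shashua quantified this effect through the Start-End separation rank of Recurrent Arithmetic Circuits. They computed the rank for one layer, bounded it from below for two, and conjectured a bound for more. We replace their two-layer bound by an equality. Consider $R\ge2$ channels, an encoding of dimension $M\ge2$, and sequences of length $2n$, with $n$ large in terms of $R$. Almost every two-layer network then has separation rank exactly

$$R\left[\binom{n+R-1}{n}-\binom{n+R-1-\min\{M,R\}}{n}\right].$$

For arbitrary depth and layer widths, we place the rank between $N(n-O(\log n))$ and $N(n)$, for an explicit polynomial $N$. This determines it up to a factor tending to $1$. Both results hold for every linearly independent encoding, including the one-hot encoding of two symbols.

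**Keywords:** recurrent neural networks, depth, long-term dependencies, separation rank, Hilbert functions.

## 1. Introduction

Stacked recurrent layers appear to capture longer time-scales than a single layer does [5]. To explain this, Levine, Sharir, Ziv and Shashua [8] studied Recurrent Arithmetic Circuits (RACs), which combine state and input by multiplication, as in [14]. They measured memory by the separation rank [1, 3] between the two halves of the input.

Their main theorem concerns almost all networks with $R$ channels per layer, encoding dimension $M$ and sequence length $T=2n$. One layer gives rank $\min\{R,M^n\}$, and two layers give rank at least $\binom{n+\min\{M,R\}-1}{n}$. They also conjectured a stronger bound for greater depth. Theorem and conjecture reappear in [15], and the theorem is translated into a statement on quantum entanglement in [6]. More recently, Lizaire et al. [9] used polynomial degree to show that each added layer enlarges the function class of bilinear recurrent networks. None of these works determines the rank of a deep network. We therefore ask: *what is its actual value?*

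In Section 2 we recall the model. In Section 3 we view the second half of the input as selecting a polynomial, and the first half as selecting the point at which it is evaluated. Section 4 gives our answers for long sequences: an exact formula for two layers, and an asymptotically exact formula for every depth and every choice of widths. Full proofs appear in the appendices.

## 2. Recurrent Arithmetic Circuits

An RAC of depth $L$ and widths $R_1,\dots,R_L$ reads inputs $\mathbf x^1,\dots,\mathbf x^T\in\mathcal X$ through an encoding $f:\mathcal X\to\mathbb R^M$, and computes

$$h^{t,0}=f(\mathbf x^t),\qquad h^{t,l}=(W^{\mathrm H,l}h^{t-1,l})\odot(W^{\mathrm I,l}h^{t,l-1}),\qquad y=W^{\mathrm O}h^{T,L}.$$

Here $\odot$ is the entrywise product. We examine one class score, so $W^{\mathrm O}$ is a row vector. The parameters are the weights and the initial states $h^{0,l}$. A property is *generic* if it holds outside a proper algebraic subset of parameter space, and hence almost everywhere.

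Throughout, $L\ge2$, $M\ge2$ and $R_l\ge2$. As in [8], the coordinates of $f$ are linearly independent functions. We can therefore fix $M$ *templates* in $\mathcal X$ with linearly independent encodings. We name them by the letters $0,\dots,M-1$, so that words describe input sequences. Let $z_x$ be the image under $W^{\mathrm I,1}$ of the encoding of letter $x$. These vectors can be prescribed freely.

Layers $l,\dots,L$ form an RAC in their own right, which we call the *$l$-stack*. In inductive arguments it is driven by its own pair of input vectors.

## 3. Temporal Dependencies as Polynomials of the State

We first recall the measure of dependency, and then reduce its computation to two questions about polynomials.

### 3.1 The Start-End Separation Rank

Let $n=T/2$. The *Start-End separation rank* $\operatorname{sep}(y)$ is the least number of terms in a representation

$$y=\sum_\nu g_\nu(\mathbf x^1,\dots,\mathbf x^n)\,g'_\nu(\mathbf x^{n+1},\dots,\mathbf x^T).$$

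Any matrix of values of $y$, with rows indexed by first halves and columns by second halves, has rank at most $\operatorname{sep}(y)$.

### 3.2 Bounding the Separation Rank via State Polynomials

Write $\operatorname{ms}(r,d)$ for the number of monomials of degree $d$ in $r$ variables. Thus $\operatorname{ms}(r,d)=\binom{r+d-1}{d}$ for $r\ge1$, while $\operatorname{ms}(0,0)=1$ and $\operatorname{ms}(0,d)=0$ for $d\ge1$. Define

$$D_l(p)=\operatorname{ms}(p,L-l),\qquad N(p)=\prod_{l=1}^L\operatorname{ms}\big(R_l,D_l(p)\big).$$

Let $\mathcal P_p$ be the space of polynomials in the states of all layers that are homogeneous of degree $D_l(p)$ in the state of layer $l$, for each $l$. Its dimension is $N(p)$. Let $\Phi_z$ be the state update for one time-step in which the first layer receives $z=W^{\mathrm I,1}f(\mathbf x)$.

**Claim 1.** *If $P\in\mathcal P_p$, then $P\circ\Phi_z\in\mathcal P_{p+1}$, and $P\circ\Phi_z$ is homogeneous of degree $D_1(p+1)$ in $z$. For generic weights and $z$, composition with $\Phi_z$ is injective. For all parameters, $\operatorname{sep}(y)\le N(n)$.*

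*Proof.* The new state of layer $j$ is linear in $z$ and in each of the old states of layers $1,\dots,j$. The degrees follow from $\sum_{j\ge l}D_j(p)=D_l(p+1)$.

Suppose that all $W^{\mathrm H,l}$ are invertible, that $z$ has no zero entry, and that no $W^{\mathrm I,l}$ with $l>1$ has a zero row. Then the old state can be solved for from a generic new state. So $\Phi_z$ has dense image, which gives injectivity.

The output map lies in $\mathcal P_0$. Hence, once the second half of the input is fixed, $y$ is an element of $\mathcal P_n$ evaluated at the state at time $n$. Expanding in monomials gives $N(n)$ separable terms. ∎

A similar count of monomials bounds the separation rank of self-attention in [7].

For a word $w$, let $F_w\in\mathcal P_{|w|}$ be the output after reading $w$, as a function of the state before it. Put $V_n=\operatorname{span}\{F_w:|w|=n\}$. A set of words *tests* a space of polynomials if no nonzero member of the space vanishes at all the states that these words reach from the initial state.

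**Claim 2.** *If the words of length $n$ test $\mathcal P_n$, then $\operatorname{sep}(y)\ge\dim V_n$.*

*Proof.* In the matrix of values of $y$ on template words, column $w$ is the evaluation of $F_w$ at the reached states. Evaluation is injective on $\mathcal P_n$, so this matrix has rank $\dim V_n$. ∎

As in [8, 12], one example suffices to establish a generic rank bound. We need a slightly more flexible version.

**Claim 3.** *Consider the assertion that given words test $\mathcal P_p$, or that given polynomials $F_w$ span a space of at least a given dimension. If it holds for one complex choice of parameters, it holds generically over $\mathbb R$ and $\mathbb C$. For binary words, the lowest layer of the example may follow any rule $h\mapsto G_xh$, with arbitrary complex matrices $G_0,G_1$.*

*Proof.* Each assertion says that some minor is nonzero, and the minors are real polynomials in the parameters. This gives the first statement.

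For the second, perturb the example so that $G_0$ is invertible and $G_1G_0^{-1}$ is diagonalizable. In a diagonalizing basis, $G_x=\operatorname{diag}(z_x)G_0$ with $z_0=(1,\dots,1)$, which is an RAC layer. The change of basis is absorbed by the initial state and by the matrix that reads this layer. ∎

## 4. The Memory Capacity of Deep Recurrent Networks

Section 4.1 treats the setting of the main theorem of [8]. Section 4.2 treats arbitrary depth.

### 4.1 An Exact Formula for Two Layers

**Theorem 1.** *For every $R\ge2$ there is an $n_0(R)$ with the following property. Let $L=2$, $R_1=R_2=R$, $m=\min\{M,R\}$ and $n\ge n_0(R)$. Then, for almost all parameters,*

$$\operatorname{sep}(y)=R\,\big[\operatorname{ms}(R,n)-\operatorname{ms}(R-m,n)\big].$$

*The right-hand side is an upper bound for all parameters and all $n\ge1$.*

The lower bound of [8] is $\operatorname{ms}(m,n)$. When $M\ge R$, the true value is exactly $R$ times larger. When $M<R$, it has degree $R-1$ in $n$ rather than $M-1$. For example, with $R=3$ and $M=2$, the bound $n+1$ becomes the equality $\operatorname{sep}(y)=3n(n+3)/2$. The value depends on the encoding only through $m$, so discrete and continuous inputs have the same capacity on long sequences.

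*Proof sketch.* The first input of the second half confines every $F_w$ to an explicit graded module $E$, whose Hilbert function is the stated formula. We choose $W^{\mathrm H,1}$ of finite order, so that repeating one letter inserts a matrix power into $F_w$. The eigenvalues of enough such matrices determine the first-layer state, in the spirit of Takens' delay embedding [13]. It follows that linear combinations of insertions can multiply $F_w$ by any form of suitable large degree. Finally, the $F_w$ generate $E$ away from the origin, so $V_n=E_n$ for large $n$. Appendix B gives the proof.

### 4.2 An Asymptotically Exact Formula for Every Depth

**Theorem 2.** *Let $\mu=\lceil L\log_2T\rceil$ and $k=\mu\sum_{l=1}^L(l+1)R_l$. If $n\ge k$, then for almost all parameters,*

$$N(n-k)\le\operatorname{sep}(y)\le N(n).$$

The polynomial $N$ has nonnegative coefficients and degree $\Delta=\sum_l(R_l-1)(L-l)$. Consequently,

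$$1-\frac{\Delta k}{n}\le\frac{\operatorname{sep}(y)}{N(n)}\le1 .$$

This estimate becomes sharp once $T$ is large compared with a fixed polynomial in the depth and widths. For a fixed architecture it gives

$$\operatorname{sep}(y)=\Big(1+O\big(\tfrac{\log n}{n}\big)\Big)\,R_L\prod_{l=1}^{L-1}\frac{1}{(R_l-1)!}\left(\frac{n^{L-l}}{(L-l)!}\right)^{R_l-1}.$$

So asymptotically all the polynomials allowed by degree are realized, although the weights are shared across time and two input symbols may be all that is available. Every layer contributes its own factor, and an extra channel in layer $l$ raises the exponent by $L-l$. For equal widths, the bound conjectured in [8] is at most the first factor of $N(n)$. That conjecture therefore holds for all sufficiently long sequences.

The dependencies counted here are long-range. By Lemma 1 below, the lower bounds in both theorems persist when only the first $\mu\sum_l(R_l-1)$ inputs of the first half may vary, and the rest of that half is frozen to any binary word.

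*Proof sketch.* We induct on the layers. The lowest layer must generate polynomials in its own state and also relay a word to the layers above, using the same weights for both tasks. We let some weights tend to infinity, as in border rank arguments [2]. The order of magnitude of one channel then acts as a counter that switches between the tasks. The first task takes only $O(\log T)$ steps per layer. Appendix C gives the proof.

## 5. Discussion

For long sequences, the Start-End separation rank is now known exactly at depth two, and up to a factor $1+o(1)$ at every depth. The formulas also quantify the role of each layer, a question raised in [8].

Three limitations remain. The threshold $n_0(R)$ comes from a Noetherian argument and is not explicit, unlike the threshold in Theorem 2. We do not give an exact formula for $L\ge3$ or for short sequences. Finally, our results concern exact representation, and do not address approximation or training.

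## References

1. G. Beylkin, M. J. Mohlenkamp. Numerical operator calculus in higher dimensions. *PNAS* 99, 2002.
2. D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.
3. N. Cohen, A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. *ICLR*, 2017.
4. R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
5. M. Hermans, B. Schrauwen. Training and analysing deep recurrent neural networks. *NIPS*, 2013.
6. Y. Levine, O. Sharir, N. Cohen, A. Shashua. Quantum entanglement in deep learning architectures. *Phys. Rev. Lett.* 122, 2019.
7. Y. Levine, N. Wies, O. Sharir, H. Bata, A. Shashua. Limits to depth efficiencies of self-attention. *NeurIPS*, 2020.
8. Y. Levine, O. Sharir, A. Ziv, A. Shashua. On the long-term memory of deep recurrent networks. arXiv:1710.09431.
9. M. Lizaire, M. Rizvi-Martel, É. Dupuis, G. Rabusseau. On the role of depth in the expressivity of RNNs. arXiv:2604.02201.
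10. V. L. Nisnevich. Über Gruppen, die durch Matrizen über einem kommutativen Feld isomorph darstellbar sind. *Mat. Sbornik* 8, 1940.
11. P. B. Shalen. Linear representations of certain amalgamated products. *J. Pure Appl. Algebra* 15, 1979.
12. O. Sharir, R. Tamari, N. Cohen, A. Shashua. Tractable generative convolutional arithmetic circuits. Preprint, 2016.
13. F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
14. Y. Wu, S. Zhang, Y. Zhang, Y. Bengio, R. Salakhutdinov. On multiplicative integration with recurrent neural networks. *NIPS*, 2016.
15. A. Ziv. Depth enables long-term memory for recurrent neural networks. arXiv:2003.10163.

## Appendix A. The States Reached by the Start Inputs

Both theorems use the following lemma. Put $s_l=(R_l-1)\mu$ and $\sigma_l=s_l+\dots+s_L$, and let $\mathcal P^{(l)}_p$ be the analogue of $\mathcal P_p$ for the $l$-stack. Note that $D_l(p)\le T^{L-1}<2^\mu$ for $p\le T$.

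**Lemma 1.** *If $p+\sigma_l\le T$, the binary words of length $\sigma_l$ test $\mathcal P_p^{(l)}$ for a generic $l$-stack. If $n\ge\sigma_1$, then generically, for each binary word $w$ of length $n-\sigma_1$, the binary words $w'w$ with $|w'|=\sigma_1$ test $\mathcal P_n$.*

*Proof.* The second statement follows from the first with $l=1$ and $p=T-\sigma_1$, by Claim 1. We prove the first by downward induction on $l$. It is trivial for the empty stack, whose polynomials are constants.

Fix a generic $(l+1)$-stack with input vectors $z'_0,z'_1$, and let $d=R_l-1$. By Claim 3 we may let layer $l$ start at $(1,0,\dots,0)$ and follow the rule

$$G_x(h_0,\dots,h_d)=(h_0,\ xh_0+\varepsilon h_d,\ h_1,\dots,h_{d-1}).$$

If $l<L$, let it pass upward the vector $h_0z'_0+h_1(z'_1-z'_0)$. After the letter $x$, this vector is $z'_x+O(\varepsilon)$.

Let $\Omega=\{\sum_{q<\mu}b_q\varepsilon^q:b_q\in\{0,1\}\}$. Consider words $w'w$ with $|w'|=\sigma_{l+1}$ and $|w|=d\mu$. After such a word, $h_0=1$ and

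$$(h_1,\dots,h_d)=a(w)+O(\varepsilon^\mu),$$

where $w\mapsto a(w)$ is a bijection onto $\Omega^d$.

For $a\in\Omega$, let $\lambda_a(X)=\prod_{a'\ne a}(X-a')/(a-a')$. If $X=a''+O(\varepsilon^\mu)$ with $a''\in\Omega$, we claim that $\lambda_a(X)\to\delta_{aa''}$ as $\varepsilon\to0$. Differences of distinct elements of $\Omega$ vanish to order at most $\mu-1$ in $\varepsilon$. So for $a=a''$ every factor tends to $1$. The order $e$ of the denominator is the same for every $a$, by symmetry of the digits. For $a\ne a''$ the numerator therefore has order at least $e+\mu-(\mu-1)>e$.

Now evaluate the products $\lambda_{a_1}(h_1)\cdots\lambda_{a_d}(h_d)\,P$ at the reached states, where $P$ runs over a basis of $\mathcal P^{(l+1)}_p$. As $\varepsilon\to0$, the evaluation matrix becomes block diagonal, with blocks indexed by $w$. Block $w$ evaluates $\mathcal P_p^{(l+1)}$ at the states that the $(l+1)$-stack reaches on the words $w'w$. By Claim 1, composition with the updates for $w$ embeds this space in $\mathcal P^{(l+1)}_{p+s_l}$, which the words $w'$ test by induction.

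Every block is thus injective, and so is the whole matrix for small $\varepsilon\neq0$. Since $D_l(p)<2^\mu$, the span of these products contains $\mathcal P_p^{(l)}$ restricted to $h_0=1$. That restriction is injective by homogeneity. ∎

## Appendix B. Deferred Proof of Theorem 1

Write $A=W^{\mathrm H,1}$, $K=W^{\mathrm H,2}$ and $B=W^{\mathrm I,2}$, and let $b_1,\dots,b_R$ be the rows of $B$. We describe the state by $(h,u)=(h^{t,1},Kh^{t,2})$.

### B.1 The Upper Bound

Let $(h,u)$ be the state at time $n$, and let $z$ be the next vector received by the first layer. The two layers then hold $h'=\operatorname{diag}(z)Ah$ and $u\odot Bh'$. By Claim 1, the output is linear in the latter and has degree $n-1$ in the former.

Hence $y=\sum_iu_ip_i(h)$, where $p_i$ depends on the second half of the input, has degree $n$, and lies in the ideal generated by the linear forms $b_i\operatorname{diag}(z)Ah$. As $z$ ranges over the column space of $W^{\mathrm I,1}$, at most $m$ of these forms are independent. The degree-$n$ part of the ideal therefore has dimension at most $\operatorname{ms}(R,n)-\operatorname{ms}(R-m,n)$. Expanding each $p_i$ in a basis proves the bound. ∎

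### B.2 The Lower Bound

We use only the letters $0,\dots,m-1$. By Claims 2 and 3 and Lemma 1, it suffices to find complex weights for which $\dim V_n$ attains the upper bound for all large $n$.

We take $K$ invertible and put

$$G_x=\operatorname{diag}(z_x)A,\qquad C(h)=K\operatorname{diag}(Bh),\qquad c=W^{\mathrm O}K^{-1}.$$

The letter $x$ sends $(h,u)$ to $(G_xh,C(G_xh)u)$, and the output is $cu$. Write $G_w$ for the first-layer matrix of a word $w$.

Let $S=\mathbb C[h]$. We regard $F_w$, which is linear in $u$, as a row vector in $S^R$. Then

$$F_{xw}(h)=F_w(G_xh)\,K\operatorname{diag}(BG_xh).\tag{1}$$

Let $\ell_{i,x}(h)=b_iG_xh$, and let $E\subseteq S^R$ be the graded submodule generated by all the $\ell_{i,x}e_i$. By (1), $V_n\subseteq E_n$ for $n\ge1$.

We will also have $z_0=(1,\dots,1)$ and $A^R=I$. The word $0^R$ then sends $(h,u)$ to $(h,Q(h)u)$, where

$$Q(h)=C(A^Rh)\cdots C(A^2h)C(Ah).$$

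Let $\Gamma$ be the free product of a cyclic group $\langle a\rangle$ of order $R$ and the free commutative monoid on $t_1,\dots,t_{m-1}$. It acts on $\mathbb C^R$ by $a\mapsto A$ and $t_x\mapsto\operatorname{diag}(z_x)$. With $t_0=1$, the letter $x$ corresponds to $t_xa$. The elements corresponding to words of length one or two are pairwise distinct.

Call a state $(h,u)$ *live* if $\operatorname{diag}(BG_xh)u\ne0$ for some letter $x$. The next three lemmas are proved in Appendix B.3.

**Lemma 2.** *There are weights as above with the following properties.*

- **(W1)** *Any $R$ of the rows $b_i\gamma$, indexed by distinct pairs $(i,\gamma)\in[R]\times\Gamma$, are linearly independent.*
- **(W2)** *For each residue $r$ modulo $R$, the matrices $G_w$ with $|w|\equiv r$ are Zariski dense in $GL_R$.*
- **(W3)** *Let $h\ne0$, and let $v_0,\dots,v_{m-1}\in\mathbb C^R$, not all zero, satisfy*
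$$\ell_{i,x'}(h)\,v_{x,i}=\ell_{i,x}(h)\,v_{x',i}\quad\text{for all }i,x,x'.\tag{2}$$
*Then $(G_xh,Kv_x)$ is live for some $x$.*
- **(W4)** *There are points $h^*,h^{**}$ at which $Q$ is invertible with simple eigenvalues, and no number is a ratio of two distinct eigenvalues at both points. The rows $cQ(h^*)^j$, $0\le j<R$, are linearly independent.*

Fix these weights.

**Lemma 3.** *There are a word $w_*$ and an integer $j_0$ such that $S_{jR}\,F_w\subseteq V_{|w|+jR}$ for every $j\ge j_0$ and every word $w$ containing $w_*$ as a consecutive subword.*

**Lemma 4.** *Fix a residue $r$ modulo $R$. Let $E'\subseteq E$ be generated by the $F_w$ for which $w$ is nonempty, contains $w_*$, and has $|w|\equiv r$. Then $E'_n=E_n$ for all large $n$.*

Finitely many of these $F_w$ generate $E'$, because $S$ is Noetherian. For large $n\equiv r$, Lemmas 3 and 4 therefore give $E_n=E'_n\subseteq V_n$. By (W1), for each $i$ the $m$ forms $\ell_{i,x}$ are independent. Thus

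$$\dim V_n=\dim E_n=R\,[\operatorname{ms}(R,n)-\operatorname{ms}(R-m,n)]$$

for all large $n$. The threshold depends only on $R$ and $m\le R$, which proves Theorem 1. ∎

### B.3 Technical Lemmas

**Proof of Lemma 2.** Let $\omega$ be a primitive $R$th root of unity, and put $A=P\operatorname{diag}(1,\omega,\dots,\omega^{R-1})P^{-1}$. We first choose $P,z_1,\dots,z_{m-1},B$, then $K$, and then $c$.

*Property (W1).* This is a countable family of Zariski-open conditions on an irreducible complex variety. It suffices to show that each condition can be met.

We first embed $\Gamma$ in $PGL_2(\mathbb C)$, by a classical argument (compare [10, 11]). Send $t_x$ to $\operatorname{diag}(1,\pi_x)$, for distinct primes $\pi_x$. In the basis $(1,1),(1,-1)$, every nonscalar diagonal matrix has nonzero off-diagonal entries. Express $\operatorname{diag}(1,\omega)$ in this basis, conjugate it by $\operatorname{diag}(\lambda,1)$, and call the result $\alpha$.

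As $\lambda\to\infty$, each nontrivial power of $\alpha$ equals $\lambda(\kappa E_{12}+o(1))$ for some $\kappa\ne0$, where $E_{12}$ is a matrix unit. Consider a product $\alpha^{i_1}\delta_1\cdots\alpha^{i_j}\delta_j$ of such powers with nontrivial elements $\delta$ of the group generated by the $t_x$. It equals $\lambda^j(\kappa'E_{12}\delta_j+o(1))$ with $\kappa'\ne0$, so it is scalar for only finitely many $\lambda$. Every nontrivial element of the free product of the two groups is conjugate to such a product or to a nontrivial element of one factor. So for $\lambda$ outside a countable set, $a\mapsto\alpha$ gives an embedding.

For a row $\beta\in\mathbb C^2$, put $\nu(\beta)=(\beta_1^{R-1},\beta_1^{R-2}\beta_2,\dots,\beta_2^{R-1})$. Let $\rho$ be the representation of $GL_2$ defined by $\nu(\beta)\rho(g)=\nu(\beta g)$. Take

$$A=\rho(\alpha),\qquad \operatorname{diag}(z_x)=\rho(\operatorname{diag}(1,\pi_x)),\qquad b_i=\nu(\beta^{(i)}).$$

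This choice belongs to our family. Outside countably many proper subvarieties, the rows $\beta^{(i)}$ make all the points $\beta^{(i)}\gamma\in\mathbb P^1$ distinct. Vandermonde's determinant then gives (W1).

We impose countably many further nonempty open conditions. The matrices $A$, $A^{-1}$ and $BA$ have no zero entry, and the entries of $z_1,\dots,z_{m-1}$ are nonzero and multiplicatively independent. For $A^{\pm1}$, an individual entry is made nonzero by taking $P$ to be the identity or an elementary matrix.

*Property (W2).* The Zariski closure of a submonoid of $GL_R$ is a group. The closure of $\{G_w\}$ contains $A$ and $\operatorname{diag}(z_1)$, and hence the diagonal torus. Its Lie algebra contains $AE_{11}A^{-1}$, which has no zero entry. Decomposing this matrix under the torus yields every off-diagonal matrix unit. So the closure is $GL_R$. The $R$th power map has dense image, so the matrices $G_w^R$ are dense too. Multiplying by $A^r$ proves (W2).

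*Property (W3).* We show that it holds for generic $K$. Suppose it fails. Choose $x\ne x'$ with $(v_x,v_{x'})\ne0$, and put $y=Kv_x$ and $y'=Kv_{x'}$. Since neither resulting state is live,

$$b_iAG_xh=0\ \ (i\in\operatorname{supp}y),\qquad b_iAG_{x'}h=0\ \ (i\in\operatorname{supp}y').\tag{3}$$

If $r_i$ denotes row $i$ of $K^{-1}$, then (2) reads

$$r_i\big(\ell_{i,x'}(h)\,y-\ell_{i,x}(h)\,y'\big)=0\qquad(i\in[R]).\tag{4}$$

*Case 1: $y$ and $y'$ are independent.* Fix their supports $Y,Y'$ and the set $I=\{i:\ell_{i,x}(h)=\ell_{i,x'}(h)=0\}$. By (W1) and (3), either no such $h$ exists, or $[h]$ varies in dimension at most $R-1-2|I|-|Y|-|Y'|$. The point $[y:y']$ varies in dimension $|Y|+|Y'|-1$. Together they vary in dimension at most $R-2-2|I|$.

For each $i\notin I$, equation (4) is a nontrivial linear condition on $r_i$. These are $R-|I|$ independent conditions on $K^{-1}$, which exceeds the dimension just computed. The matrices $K^{-1}$ admitting a solution therefore lie in a proper subvariety. There are finitely many choices of $x,x',I,Y,Y'$, so generic $K$ avoids this case.

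*Case 2: $y=\eta y_0$ and $y'=\eta'y_0$, with $y_0\ne0$ and $(\eta,\eta')\neq0$.* For generic $K$, all minors of $K^{-1}$ are nonzero. Hence $K^{-1}y_0$ has fewer than $|\operatorname{supp}y_0|$ zero entries, that is,

$$|\operatorname{supp}y_0|+|\operatorname{supp}K^{-1}y_0|\ge R+1.$$

Put $h'=\eta G_{x'}h-\eta'G_xh$. By (4), $b_ih'=0$ for $i\in\operatorname{supp}K^{-1}y_0$.

If $\eta'=0$, these equations and (3) give $R+1$ distinct pairs $(i,\gamma)$ with $b_i\gamma h=0$, contradicting (W1). The case $\eta=0$ is symmetric.

Otherwise (3) gives $b_iAh'=0$ for $i\in\operatorname{supp}y_0$, so (W1) forces $h'=0$. The ratios $z_{x,i}/z_{x',i}$, $i\in[R]$, are distinct, so $Ah$ has exactly one nonzero entry. The same is then true of $G_xh$. This contradicts (3), because $BA$ has no zero entry.

*Property (W4).* At $K=I$, the eigenvalues of $Q(h)$ are the products $\prod_{j=0}^{R-1}b_iA^jh$. By (W1) and unique factorization, these are nonzero, pairwise nonproportional polynomials. Their ratios are nonconstant, so suitable $h^*,h^{**}$ exist. The property persists for $K$ near $I$, and we choose such a $K$ satisfying (W3). Since $Q(h^*)$ has simple eigenvalues, a generic $c$ completes (W4). ∎

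**Proof of Lemma 3.** Let $\chi(X;g)=\det(XI-Q(g))$. Define two polynomials by resultants in $X$:

$$\rho_1(g,g')=\operatorname{Res}\big(\chi(\cdot\,;g),\chi(\cdot\,;g')\big),\qquad \rho_2(g,g')=\operatorname{Res}\big(\chi(\cdot\,;g),\partial_{g'}\chi(\cdot\,;g)\big).$$

Here $\partial_{g'}$ is the derivative with respect to $g$ in the direction $g'$. Call a pair *1-admissible* if $g\ne0$ and $g'\notin\{tg:t^R=1\}$. Call it *2-admissible* if $g\neq0$ and $g'\ne0$.

*Step 1: for each $i$-admissible pair, some $\gamma\in GL_R$ gives $\rho_i(\gamma g,\gamma g')\ne0$.*

Suppose first that $g'=tg$. For $i=1$, we have $Q(tg)=t^RQ(g)$ with $t^R\ne1$. By (W4), moving $g$ to one of $h^*,h^{**}$ works, including when $t=0$.

For $i=2$, move $g$ to $h^*$. At an eigenvalue $\lambda$ of $Q(h^*)$, Euler's identity gives

$$\partial_{h^*}\chi(\lambda;h^*)=-R\lambda\,\partial_X\chi(\lambda;h^*)\ne0.$$

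In particular, neither $\rho_i$ is the zero polynomial. Linearly independent pairs form a single dense $GL_R$-orbit, so the assertion holds for them too.

*Step 2: choice of $w_*$.* Given a word, consider the closed set of pairs satisfying $\rho_i(G_vg,G_vg')=0$ for every prefix $v$ of the word. If this set contains an $i$-admissible pair, then Step 1 and (W2) let us extend the word so as to remove that pair. A descending chain of Zariski-closed sets terminates.

Doing this for $i=1$ and then $i=2$ produces $w_*$. Let $\gamma_0,\dots,\gamma_s$ be the matrices of its prefixes. For each $i$-admissible pair, some $q$ satisfies $\rho_i(\gamma_qg,\gamma_qg')\ne0$.

*Step 3: an embedding.* Consider the graded ring

$$\mathcal A=\mathbb C[g,X_0,\dots,X_s]\big/\big(\chi(X_q;\gamma_qg):0\le q\le s\big),$$

where the coordinates of $g$ have degree $1$ and each $X_q$ has degree $R$. Its subring $\bigoplus_j\mathcal A_{jR}$ is generated by $\mathcal A_R$ and defines a projective scheme $Y$. The points of $Y$ are the tuples $(g,\lambda_0,\dots,\lambda_s)$, with $g\ne0$ and $\lambda_q$ an eigenvalue of $Q(\gamma_qg)$, modulo $(g,\lambda)\sim(tg,t^R\lambda)$.

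We examine the map $Y\to\mathbb P^s$ given by $[\lambda_0:\dots:\lambda_s]$.

- *It is defined everywhere.* The pair $(g,0)$ is 1-admissible, so some $Q(\gamma_qg)$ is invertible.
- *It is injective.* Rescale two points with the same image so that their $\lambda$ agree. Then all the $\rho_1(\gamma_qg,\gamma_qg')$ vanish. So $g'=tg$ with $t^R=1$, and the points coincide.
- *It is injective on tangent spaces.* Represent a tangent vector in the kernel by $(\dot g,\dot\lambda)$. Subtracting a multiple of the scaling direction $(g,R\lambda)$, we may assume $\dot\lambda=0$. The linearized equations then make all the $\rho_2(\gamma_qg,\gamma_q\dot g)$ vanish, so $\dot g=0$.

A morphism from a projective complex scheme to projective space that separates points and tangent vectors is a closed immersion [4, Proposition II.7.3]. By Serre vanishing [4, Theorem III.5.2], forms of large degree $j$ in $X_0,\dots,X_s$ then give all sections of the $j$th power of the embedding line bundle. For large $j$, this space of sections is $\mathcal A_{jR}$ [4, Exercise II.5.9]. Therefore

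$$\mathbb C[X_0,\dots,X_s]_j\longrightarrow\mathcal A_{jR}\quad\text{is onto for all }j\ge j_0.\tag{5}$$

*Step 4: multiplication.* Let $w=w'w_*w''$, and use the coordinates $g=G_{w'}h$ on $S$. Insert $0^{Ri_q}$ after the $q$th prefix of $w_*$, for each $q$. Since $A^R=I$, the resulting word has polynomial

$$U_{s+1}\,Q(\gamma_sg)^{i_s}\,U_s\cdots U_1\,Q(\gamma_0g)^{i_0}\,U_0,$$

where the factors $U$ do not depend on the exponents.

Let $\Psi:S[X_0,\dots,X_s]\to S^R$ be the $S$-linear map sending $X_0^{i_0}\cdots X_s^{i_s}$ to this row. By the Cayley–Hamilton theorem, $\Psi$ factors through $\mathcal A$. By (5), each $p\in S_{jR}$ is equal in $\mathcal A$ to a form $\tilde p(X)$ of degree $j$ with constant coefficients. Hence

$$pF_w=\Psi(p)=\Psi(\tilde p)\in V_{|w|+jR}.\qquad∎$$

**Proof of Lemma 4.** It suffices to show that the finitely generated graded module $E/E'$ is supported at the origin, since it is then finite-dimensional. Suppose instead that its support contains some $h\ne0$. By Nakayama's lemma there is a nonzero $S$-linear map $\varphi:E\to\mathbb C$ vanishing on $E'$, where $S$ acts on $\mathbb C$ by evaluation at $h$.

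The numbers $v_{x,i}=\varphi(\ell_{i,x}e_i)$ are not all zero, and they satisfy (2). By (1),

$$\varphi(F_{xw})=F_w(G_xh)\,Kv_x.$$

By (W3), we can choose $x$ so that $(G_xh,Kv_x)$ is live. We will reach a contradiction by showing that, from any live state, some word containing $w_*$ and of any prescribed length modulo $R$ gives a nonzero output.

Call $(h,u)$ *clean* if $u\ne0$ and $b_i\gamma h\ne0$ for all $(i,\gamma)$. Every successor of a clean state is clean. We first show that a live state can reach a clean one.

At a live state, the vectors $v_x=\operatorname{diag}(BG_xh)u$ satisfy (2) and are not all zero. So by (W3) the state has a live successor, and there is an infinite path of live states. By (W1), any $h\neq0$ is annihilated by at most $R-1$ of the rows $b_i\gamma$. There are two cases.

- *The path uses infinitely many nonzero letters.* The total degree of an element of $\Gamma$ in the $t_x$ is additive. Along the path it eventually exceeds the degrees of the finitely many annihilating $\gamma$, and from then on the state is clean.
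- *From some state $(h,u)$ onward, the path uses only the letter $0$.* The sets $\Gamma t_1a^{j+1}$, $0\le j<R$, are disjoint, as their normal forms show. So one of them contains no $\gamma$ with $b_i\gamma h=0$ for any $i$. For this $j$, the word $0^j$ stays on the live path, and $0^j1$ leads to a clean state.

From a clean state, read $w_*$. By (W4), the points $g$ at which the rows $cQ(g)^j$, $0\le j<R$, are independent form a nonempty open set. By (W2), we can continue to a state $(g,u')$ with $g$ in this set, and with total length in the prescribed residue class. Since $u'\ne0$, appending a suitable $0^{jR}$ gives the output $cQ(g)^ju'\ne0$. ∎

## Appendix C. Deferred Proof of Theorem 2

Let $\mathcal L_l$ be the set of binary words in which the positions of any two $1$s differ by at least $l$. Put $k_l=(l+1)s_l+l+2$ and $\kappa_l=k_l+\dots+k_L$.

**Lemma 5.** *Let $\kappa_l\le p\le T$. For a generic $l$-stack, the polynomials $F_w$ with $w\in\mathcal L_l$ and $|w|=p$ span a space of dimension at least*

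$$\prod_{j=l}^L\operatorname{ms}\big(R_j,D_j(p-\kappa_l)\big).$$

Since $\mu\ge2$, we have $\sigma_1\le\kappa_1\le k$. So for $n\ge k$, Lemma 1, Claim 2 and Lemma 5 with $l=1$ give

$$\operatorname{sep}(y)\ge N(n-\kappa_1)\ge N(n-k).$$

Claim 1 supplies the upper bound. It remains to prove the lemma.

**Proof of Lemma 5.** We use downward induction on $l$, and by Claim 3 we need only one example at each stage.

For $l=L$, let $G_0$ be the identity, $G_1$ a cyclic shift, and the output the first coordinate. Words with $0,\dots,R_L-1$ well-spaced ones fit within length $k_L$ and give all $R_L$ coordinate functions.

Now let $l<L$, and fix a generic $(l+1)$-stack with input vectors $z'_0,z'_1$.

*Step 1: the weights.* Put $d=R_l-1$ and $J=2l+1$. Let $\zeta_1,\dots,\zeta_d$ be the roots of $\zeta^d=2$, with $\zeta_1>0$. Choose $\theta_i$ with $\theta_i^{l+1}=\zeta_i$ and $\theta_1>0$. For a large real $\tau$, set $\Lambda=\operatorname{diag}(\tau,1,\dots,1)$ and

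$$Ah=\Big(h_0+\sum_{i=1}^dh_i,\ \ \theta_1h_1+\tau^{-J}h_0,\ \ \theta_2h_2,\dots,\theta_dh_d\Big).$$

Layer $l$ uses $G_0=A\Lambda$ and $G_1=A\Lambda^{-l}$. It passes upward the vector

$$\tau^{-l-3/2}\,h_0\,z'_0+h_1\,z'_1 .$$

*Step 2: the limiting dynamics.* We track a *level* $j\in\{0,\dots,J\}$, and write the state of layer $l$ as a power of $\tau$ times $\Lambda^jg$.

The letter $0$ raises a level below $J$ by one. The letter $1$ lowers the level by $l$, and we use it only at levels at least $l$. In either case $g$ is multiplied by $A_j=\Lambda^{-j}A\Lambda^j$, where $j$ is the new level. Explicitly,

$$A_jg=\Big(g_0+\tau^{-j}\sum_{i=1}^dg_i,\ \ \theta_1g_1+\tau^{j-J}g_0,\ \ \theta_2g_2,\dots,\theta_dg_d\Big).$$

As $\tau\to\infty$, the term added to $g_0$ survives only for $j=0$. The term added to $\theta_1g_1$ survives only for $j=J$.

At level $J$, the letter $0$ leaves the level unchanged. After extracting a factor $\tau$, it multiplies $g$ by $\tau^{-1}A_J\Lambda$, which tends to the *reset*

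$$g\mapsto(g_0,g_0,0,\dots,0).$$

After division by a power of $\tau$, the vector passed upward tends to $g_1z'_1$ at levels $j\le l+1$, and to $g_0z'_0$ at levels $j\ge l+2$.

We start every word at level $l$. This is one invertible change of variables, common to all the $F_w$. By Claim 1, the output is homogeneous of degree $D_{l+1}(p-t+1)$ in the vector passed upward at step $t$. So each $F_w$, divided by a suitable power of $\tau$, converges to the polynomial computed by the limiting rules. If some of these limits are linearly independent, the corresponding $F_w$ are independent for large $\tau$. It therefore suffices to bound the span of the limits.

*Step 3: the words.* Define the blocks $\beta_1=1\,0^l$ and $\beta_0=0\,1\,0^{l-1}$. With $s=s_l=d\mu$, consider

$$w=\beta_{x_0}\cdots\beta_{x_{s-1}}\;0^{l+2}\;w',\qquad x\in\{0,1\}^s,\quad w'\in\mathcal L_{l+1},\quad|w'|=p-k_l.$$

These words have length $p$ and lie in $\mathcal L_l$.

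Both blocks lead from level $l$ back to level $l$ without exceeding $l+1$. The block $\beta_1$ visits level $0$ at its first step, and $\beta_0$ never visits it. Let $g$ now denote the starting vector. After all the blocks, coordinate $0$ equals

$$\ell_x(g)=g_0+\sum_{i=1}^d\Big(\sum_{t=0}^{s-1}x_t\zeta_i^t\Big)g_i .$$

During the first $q=s(l+1)+1$ steps, the level is at most $l+1$. The upper stack receives positive multiples of $g_1z'_1$. During the next $l+1$ steps it receives $\ell_x(g)z'_0$, and the last of these steps is a reset.

From then on, the normalized state is $\ell_x(g)\cdot(1,\text{a positive number},0,\dots,0)$. Each $1$ in $w'$ takes the level from $J$ to $l+1$. Each $0$ leads to a level of at least $l+2$. The $l$ zeros that separate consecutive ones restore level $J$. So at step $t$ of $w'$, the upper stack receives a positive multiple of $\ell_x(g)\,z'_{w'_t}$.

Put

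$$e=\sum_{t>q}D_{l+1}(p-t+1)=D_l(p-q).$$

Up to a nonzero constant, the limit of $F_w$ is

$$g_1^{\,D_l(p)-e}\;\ell_x(g)^{\,e}\;\big(F'_{w'}\circ\Phi'\big).\tag{6}$$

Here $F'_{w'}$ is the polynomial of the upper stack, and $\Phi'$ is its state update for the fixed word $1^q0^{l+1}$.

*Step 4: the dimension.* The forms $y_j=\sum_i\zeta_i^jg_i$, $0\le j<d$, together with $g_0$, are a basis of the linear forms, by Vandermonde's determinant. Since $\zeta_i^d=2$,

$$\ell_x=g_0+\sum_{j=0}^{d-1}a_jy_j,\qquad a_j=\sum_{r=0}^{\mu-1}x_{rd+j}\,2^r .$$

As $x$ varies, $(a_0,\dots,a_{d-1})$ fills the grid $\{0,\dots,2^\mu-1\}^d$.

Suppose that a linear functional on forms of degree $e$ annihilates all the $\ell_x^e$. Applying it to $(g_0+\sum_ja_jy_j)^e$ gives a polynomial in $a$ of degree at most $e<2^\mu$ that vanishes on this grid. That polynomial is zero, so by the multinomial theorem the functional is zero. Hence the $\ell_x^e$ span all forms of degree $e$, a space of dimension

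$$\operatorname{ms}(R_l,e)\ge\operatorname{ms}\big(R_l,D_l(p-\kappa_l)\big).$$

By Claim 1, composition with $\Phi'$ is injective. By induction, the last factors in (6) therefore span a space of dimension at least

$$\prod_{j>l}\operatorname{ms}\big(R_j,D_j(p-k_l-\kappa_{l+1})\big)=\prod_{j>l}\operatorname{ms}\big(R_j,D_j(p-\kappa_l)\big).$$

The choices of $x$ and $w'$ are independent, and the two varying factors in (6) involve disjoint sets of variables. Their dimensions multiply, which completes the induction and the proof of Theorem 2. ∎
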